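# Sharp Wasserstein Exponents in Nonlinear Stochastic Programming — Recourse Functions with Kinks and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pichler and Tomasgard bound the perturbation error of a risk-averse two-stage program by a power $\beta\le1$ of the Wasserstein distance, if the cost is $\beta$-Hölder and the constraints are deterministic. We go beyond each of these two restrictions, for measures close to one whose density is dominated by an integrable function of bounded variation.

Let the spectra of the risk functional be bounded in $L^q$, with $1/p+1/q=1$. For deterministic constraints and Lipschitz costs with $(\beta-1)$-Hölder gradient, $1<\beta\le2$, the error of a centroidal clustering has exponent $\min\{\beta,\frac{1+1/p}{1+1/r}\}$ in the distance of order $r\ge p$. For monotone random constraints, $\beta$-Hölder costs and bounded recourse, arbitrary perturbations have exponent $\min\{\beta,\frac{1/p}{1+1/r}\}$. A logarithm can occur when the two entries of a minimum coincide. Both exponents are optimal, and no convexity is needed.

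For bounded spectra and densities with sufficient decay, an optimal quadratic clustering with $n$ scenarios in $\mathbb R^m$ has error $\mathcal O(n^{-\beta/m})$ in both settings.

**Keywords:** stochastic optimization, stability, risk measures, Wasserstein distance, scenario reduction

**Classification:** 90C15, 90C31, 62H30

## 1 Introduction

A stochastic program is rarely solved for its true distribution. One solves it for a few scenarios and relies on a stability theorem to control the error. We consider the two-stage problem

$$v(P)=\inf_{y\in Y}\mathcal R_P\big(Q(y,\cdot)\big),\qquad Q(y,\xi)=\inf_{z\in Z(y,\xi)}c(y,\xi,z),\tag{1}$$

where $\xi\in\mathbb R^m$ has law $P$. The decision sets may be nonconvex or discrete. The risk functional is

$$\mathcal R(X)=\sup_{\sigma\in\mathcal S}\mathcal R_\sigma(X),\qquad \mathcal R_\sigma(X)=\int_0^1F_X^{-1}(u)\,\sigma(u)\,\mathrm du,$$

where each spectrum $\sigma$ is a nondecreasing probability density on $[0,1)$. Throughout, $1\le p<\infty$, $1/p+1/q=1$ and $S_q:=\sup_{\sigma\in\mathcal S}\|\sigma\|_q<\infty$.

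Write $\mathsf d_r$ for the Wasserstein distance of order $r$. Pichler and Tomasgard [13, Theorem 5] prove that

$$|v(P)-v(\tilde P)|\le S_q\,\|c\|_\beta\,\mathsf d_{\beta p}(P,\tilde P)^\beta\tag{2}$$

if $Z$ does not depend on $\xi$ and $c$ is uniformly $\beta$-Hölder in $\xi$, with $\beta\le1$. For the expectation and $\beta=p=1$, the bound is attained by Kantorovich–Rubinstein duality. It has two limitations:

(i) It gains nothing from smoother costs. The inner minimization creates kinks even if $c$ is linear in $\xi$, and the risk functional adds further kinks.

(ii) It excludes random constraints, which can make $Q$ jump (cf. [13, Remark 11]).

Which exponents hold in these two situations?

This paper determines them when $P$ has a density dominated by an integrable function of bounded variation, or is close to such a measure. Theorem 6 gives, up to a logarithm in a borderline case, the exponent

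$$\min\Big\{\beta,\ \frac{k+1/p}{1+1/r}\Big\}.$$

Here $k=1$ refers to kinks: Lipschitz costs of smoothness $\beta\in(1,2]$, deterministic constraints, $r\ge p$, and scenarios that are conditional means. The value $k=0$ refers to jumps: Hölder costs, monotone random constraints, bounded recourse, and arbitrary $\tilde P$.

For example, take the Average Value-at-Risk, a nondegenerate normal distribution, deterministic constraints, and a cost with bounded first and second derivatives in $\xi$. Then (2) bounds the error by a multiple of $\mathsf d_2$. We obtain $\mathsf d_2^{4/3}$ for every centroidal Voronoi tessellation and $\mathsf d_2^{2}$ for an optimal one.

Related first-order bounds are due to Ernst et al. [5] and, for problem-dependent transport costs, to Peyrousset and Tran [12]. The cancellation of linear terms at conditional means is classical for smooth integrands (cf. Pagès [11]). Lemaire et al. [9] obtain second order for Lipschitz convex integrands and optimal quantizers in dimension one.

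The closest multivariate work is Carlier et al. [3]. They estimate the set on which the gradient of a convex function oscillates, and combine this with a cut-off of large displacements. Their Theorem 3.2 has exponent $1/3$. Their estimate and the Cauchy–Schwarz inequality already yield the exponent $4/3$ for the *expectation* of a *convex* Lipschitz function on a ball. We follow their general strategy. The additions here are the treatment of risk functionals and of nonconvex recourse of fractional smoothness, a constant linear in $m$ for a given variation of the density, and the full order $\beta$ for optimal quantizers.

For jumps, the exponent $r/(r+1)$ goes back to Avikainen [1], for functions of bounded variation on the line. The multivariate version of Taguchi et al. [16] assumes densities for both measures. For mixed-integer linear recourse, Schultz [15] and Römisch and Vigerske [14] give rates in terms of discrepancies. Claus et al. [4] prove qualitative continuity for risk functionals, and van Beesten et al. [17] treat Wasserstein perturbations of simple integer recourse.

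**Outline of the paper.** Section 2 proves the main result, Theorem 6. Section 3 applies it to clustering, and Section 4 provides matching lower bounds. Section 5 treats polynomial equality constraints, as they occur in load flow. Section 6 summarizes.

## 2 Perturbation of the probability measure

We first show that a recourse function is, on average, locally close to a constant or an affine function. We then carry this estimate through the risk functional.

### 2.1 Recourse functions

The norm $|\cdot|$ is Euclidean, and $B(x,s)$ is a closed ball. For $0<\beta\le2$, set $k=0$ if $\beta\le1$ and $k=1$ otherwise. Put $\alpha=\beta-k\in(0,1]$.

**Definition 1.** For $\beta>1$, a function $F:\mathbb R^m\to\mathbb R$ is *semiconcave* with exponent $\beta$ and constant $H$ if every $x$ admits a vector $g(x)$ with

$$F(x+e)\le F(x)+\langle g(x),e\rangle+H|e|^\beta\qquad(e\in\mathbb R^m).\tag{3}$$

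Concave functions and functions with $\alpha$-Hölder gradient are semiconcave (cf. Cannarsa and Sinestrari [2]).

**Assumption 2.** Each $Q(y,\cdot)$ is finite and Borel, and one of the following holds, uniformly in $y$ and $z$.

- **(J) Jumps, $0<\beta\le1$.** The cost is $\beta$-Hölder in $\xi$ with constant $H$, and $|Q|\le L$. Moreover, $Z(y,\xi)\subset Z(y,\xi')$ whenever $\xi\le\xi'$ componentwise.
- **(K) Kinks, $1<\beta\le2$.** The set $Z(y,\xi)=Z(y)$ is deterministic and $c=c_1(y,\xi,z)-c_2(y,\xi)$. As functions of $\xi$, the $c_i$ satisfy (3) and are $L_i$-Lipschitz, with $L_1+L_2\le L$. The measures $P$ and $\tilde P$ have finite $p$-th moments.

The monotonicity in (J) holds for constraints $h(y,z)\le\xi$ with arbitrary $h$. The main instance of (K) is a smooth cost with $c_2=0$. The choice $c_1=0$, $c_2=-Q$ also covers recourse functions that are convex and uniformly Lipschitz in $\xi$.

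We work with the following class $\mathcal F$ and remainders $R_F$.

- For $k=0$, the class consists of the Borel functions with $|F|\le L$ and $F(x+e)\le F(x)+H|e|^\beta$ for all $x$ and all $e\ge0$. We set $R_F(x,x')=F(x)-F(x')$.
- For $k=1$, it consists of the $L$-Lipschitz functions, each equipped with a Borel field $g$ satisfying (3). We set $R_F(x,x')=F(x)-F(x')-\langle g(x'),x-x'\rangle$.

By Lemma 13 in the Appendix, $Q(y,\cdot)\in\mathcal F$ under (J). Under (K), $Q(y,\cdot)=F_1-F_2$ with $F_i\in\mathcal F$ and $|g_1-g_2|\le L$. In both cases

$$|R_F(x,x')|\le2L|x-x'|^k.\tag{4}$$

For an integrable function $w\ge0$, define the variation norm

$$\|w\|=\int w+\sup_{e\ne0}\frac1{|e|}\int|w(x+e)-w(x)|\,\mathrm dx .$$

A normal density has $\|w\|\le1+\lambda^{-1/2}$, where $\lambda$ is the smallest eigenvalue of its covariance. Every bounded density with compact support is dominated by some $w$ with $\|w\|<\infty$.

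The first lemma turns a bound on upward increments into an average bound on downward increments.

**Lemma 3.** *Let $e\in\mathbb R^m$. Let $\phi$ be Borel, with $|\phi|\le M_0$ and $\phi(x+je)\le\phi(x)+M_1|je|^\alpha$ for all $x$ and $j\in\mathbb N$. If $0\le f\le w$, $\|w\|<\infty$ and $u=\int f$, then*

$$\int\big(\phi(x-e)-\phi(x)\big)_+f(x)\,\mathrm dx\le2(M_0+M_1)\,|e|^\alpha\|w\|^\alpha u^{1-\alpha}.$$

*Proof.* Put $t=|e|\,\|w\|$. If $u\le t$, the trivial bound $2M_0u$ suffices. Otherwise set $N=\|w\|/u$ and $a=M_1(N|e|)^\alpha$, so that $M_1|je|^\alpha\le a+aj/N$. The function

$$\bar\phi(x)=\sup_{j=0,1,\dots}\big(\phi(x+je)-aj/N\big)$$

satisfies $\phi\le\bar\phi\le\phi+a$ and $|\bar\phi|\le M_0$. Shifting the index shows that

$$\chi(x):=\bar\phi(x-e)-\bar\phi(x)+a/N\ge0.$$

Hence $(\phi(x-e)-\phi(x))_+\le a+\chi(x)$, and the integral is at most

$$au+\int\chi w=au+\frac aN\int w+\int\bar\phi(x)\big(w(x+e)-w(x)\big)\mathrm dx\le2au+M_0t.$$

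Finally, $au=M_1t^\alpha u^{1-\alpha}$ and $t\le t^\alpha u^{1-\alpha}$. □

From now on, $K:=1000\,m(L+H)$.

**Lemma 4.** *For every $F\in\mathcal F$ and $s>0$ there is a Borel function $\Gamma_s$ such that*

$$|R_F(x',x'')|\le\Gamma_s(x)\qquad\text{for all }x',x''\in B(x,s),$$

*and, for all $f$, $w$ and $u$ as in Lemma 3,*

$$\int\Gamma_sf\le Ks^\beta\|w\|^\alpha u^{1-\alpha}.\tag{5}$$

*Proof.* Constant terms in $\Gamma_s$ are handled by $u\le\|w\|^\alpha u^{1-\alpha}$.

Let $k=0$, and put $\mathbf 1=(1,\dots,1)$ and $e=2s\mathbf 1$. All points of $B(x,s)$ lie between $x-s\mathbf 1$ and $x+s\mathbf 1$. We may therefore take

$$\Gamma_s(x)=\big(F(x-s\mathbf 1)-F(x+s\mathbf 1)\big)_++2H|e|^\beta .$$

Lemma 3 with $\phi=F(\cdot+s\mathbf 1)$ gives (5).

Let $k=1$, and write $\Delta_eF(x)=2F(x)-F(x+e)-F(x-e)$. Fix $x$ and put $T(a)=-R_F(x+a,x)$. From (3) and $T(a)+T(-a)=\Delta_aF(x)$ we get

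$$-H|a|^\beta\le T(a)\le(\Delta_aF(x))_++H|a|^\beta.\tag{6}$$

Applying (3) at $x+a$ gives

$$T(a')\ge T(a)+\langle g(x)-g(x+a),a'-a\rangle-H|a'-a|^\beta.\tag{7}$$

Let $G\sim\mathcal N(0,16s^2I)$. For $|a|\le3s$ define

$$\zeta=1+\sqrt{\pi/2}\;\frac{|a|}{4s}\operatorname{sign}\langle G,a\rangle .$$

Then $0\le\zeta\le2$, $\mathbb E\zeta=1$, $\mathbb E\zeta G=a$, and $\mathbb E\zeta|G-a|^2\le\mathbb E|G|^2=16ms^2$. By Jensen's inequality, both $\mathbb E\zeta|G-a|^\beta$ and $\mathbb E|G|^\beta$ are at most $16ms^\beta$. Insert $a'=G$ in (7), average with weight $\zeta$, and use (6). This yields

$$T(a)\le2\,\mathbb E(\Delta_GF(x))_++48mHs^\beta\qquad(|a|\le3s).\tag{8}$$

For $x',x''\in B(x,s)$, put $a=x''-x$ and $e=x'-x''$. Then $|a\pm e|\le3s$, $R_F(x''\pm e,x'')\le4Hs^\beta$, and

$$-R_F(x',x'')-R_F(x''-e,x'')=\Delta_eF(x'')=T(a+e)+T(a-e)-2T(a).$$

By (6) and (8), we may take

$$\Gamma_s(x)=4\,\mathbb E(\Delta_GF(x))_++102mHs^\beta .$$

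It remains to integrate this function. Adding two instances of (3) gives $\langle g(x')-g(x''),x'-x''\rangle\le2H|x'-x''|^\beta$. For arbitrary $e$, the function $\phi=F(\cdot+e)-F$ thus satisfies, for $j\ge1$,

$$\phi(x+je)-\phi(x)\le\langle g(x+je)-g(x+e),e\rangle+2H|e|^\beta\le4H|e|\,|je|^\alpha .$$

Also $|\phi|\le L|e|$ and $\phi(x-e)-\phi(x)=\Delta_eF(x)$. Lemma 3 yields

$$\int(\Delta_eF)_+f\le2(L+4H)|e|^\beta\|w\|^\alpha u^{1-\alpha}.$$

Setting $e=G$ and taking expectations proves (5). □

### 2.2 Risk functionals

Let $(\xi,\tilde\xi)$ be a coupling of $P$ and $\tilde P$ on an atomless probability space. Under (K), its *bias* is

$$b=\mathbb E[\xi\mid\tilde\xi]-\tilde\xi .$$

This is the quantity underlying the barycentric transport costs of Gozlan et al. [6]. Under (J) no bias term is needed, and we set $b=0$.

For integrable $X$, put $X^*(u)=F_X^{-1}(1-u)$ and $I_u(X)=\int_0^uX^*=u\,\mathsf{AV@R}_{1-u}(X)$. We use the standard representations

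$$I_u(X)=\sup_{\Pr(A)=u}\mathbb E[X1_A]=\min_t\big\{ut+\mathbb E(X-t)_+\big\}\qquad(0<u<1).$$

The minimum is attained at $t=X^*(u)$, where $\Pr(X>t)\le u$. The functional $I_u$ is monotone and subadditive, and it does not increase under conditional expectation. Define

$$\Phi(u)=\sup_{F\in\mathcal F}I_u\big(|R_F(\xi,\tilde\xi)|\big).$$

A tail event of $Q(y,\xi)$ is in general not determined by $\tilde\xi$, so the linear term need not cancel on it. The next lemma avoids this difficulty by treating the tail threshold as one more branch of a minimum.

**Lemma 5.** *For $X=Q(y,\xi)$, $\tilde X=Q(y,\tilde\xi)$ and $0<u\le1$,*

$$|I_u(X)-I_u(\tilde X)|\le L\,I_u(|b|)+4\Phi(u).$$

*Proof.* Under (J) this follows from subadditivity. Assume (K). Since $I_u$ is continuous in $u$ and $\Phi$ is nondecreasing, we may take $u<1$.

Write $Q(y,\cdot)=F_1-F_2$, $R_i=R_{F_i}(\xi,\tilde\xi)$ and $V=\langle(g_1-g_2)(\tilde\xi),\xi-\tilde\xi\rangle$. Then

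$$X-\tilde X=V+R_1-R_2,\qquad\big|\mathbb E[V\mid\tilde\xi]\big|\le L|b|.$$

It follows that $\tilde X\le\mathbb E\big[X+|R_1|+|R_2|\,\big|\,\tilde\xi\big]+L|b|$, and hence

$$I_u(\tilde X)\le I_u(X)+2\Phi(u)+L\,I_u(|b|).$$

For the other direction, let $t=\tilde X^*(u)$ and $A'=\{\tilde X>t\}$. The function $F_3=\min\{F_1,F_2+t\}$ belongs to $\mathcal F$, with field $g_2$ where $Q(y,\cdot)>t$ and $g_1$ elsewhere. Since $(Q(y,\cdot)-t)_+=F_1-F_3$,

$$(X-t)_+=(\tilde X-t)_++V1_{A'}+R_1-R_3 .$$

Let $\Pr(A)=u$. The first two terms on the right vanish outside $A'$, so

$$\begin{aligned}\mathbb E[X1_A]&\le ut+\mathbb E\big[(X-t)_+1_{A\cup A'}\big]\\&\le I_u(\tilde X)+\mathbb E[V1_{A'}]+\mathbb E\big[(|R_1|+|R_3|)1_{A\cup A'}\big].\end{aligned}$$

The event $A'$ is determined by $\tilde\xi$ and has probability at most $u$. The last two terms are therefore at most $L\,I_u(|b|)$ and $4\Phi(u)$. Take the supremum over $A$. □

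We state the main result for the uniform error

$$\mathcal E(P,\tilde P)=\sup_{y\in Y}\big|\mathcal R_P(Q(y,\cdot))-\mathcal R_{\tilde P}(Q(y,\cdot))\big|.$$

It bounds $|v(P)-v(\tilde P)|$ when the values are finite. A minimizer for $\tilde P$ is $2\mathcal E$-optimal for $P$.

**Theorem 6 (Stability with kinks and jumps).** *Let Assumption 2 hold and let $1\le r\le\infty$, with $r\ge p$ under (K). Let $P_0$ be a probability measure with a density dominated by $w$, where $\|w\|<\infty$. For any coupling $(\xi,\tilde\xi)$ of $P$ and $\tilde P$, put*

$$\delta=\|\xi-\tilde\xi\|_r+\mathsf d_r(P,P_0),\qquad\vartheta=\frac{k+1/p}{1+1/r}.$$

*If $0<\delta\le1$, then*

$$\mathcal E(P,\tilde P)\le S_q\Big(L\|b\|_p+C\,m(L+H)\|w\|^\alpha\,\delta^{\min\{\beta,\vartheta\}}\Lambda\Big).\tag{9}$$

*Here $\Lambda=(\log(2/\delta))^\alpha$ if $\beta=\vartheta<k+1$, and $\Lambda=1$ otherwise. The constant $C$ depends only on $\beta$, $p$ and $r$.*

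*Remark 7.* If $P$ itself has a density dominated by $w$, take $P_0=P$ and an optimal coupling. Then $\delta=\mathsf d_r(P,\tilde P)$. The measure $P$ may also be discrete, for instance a large sample from $P_0$. The same order holds as long as $\mathsf d_r(P,P_0)\le\mathsf d_r(P,\tilde P)$.

*Proof of Theorem 6.* For $\sigma\in\mathcal S$, let $\nu$ be the measure on $(0,1]$ with $\nu([u,1])=\sigma(1-u)$ for almost every $u$. Its total mass is $\|\sigma\|_\infty$, and $\mathcal R_\sigma=\int I_u\,\nu(\mathrm du)$ by Fubini's theorem. Lemma 5 and Hölder's inequality give

$$\mathcal E(P,\tilde P)\le LS_q\|b\|_p+4\sup_{\sigma\in\mathcal S}\int\Phi\,\mathrm d\nu.\tag{10}$$

By the gluing lemma, we may adjoin $\xi_0\sim P_0$ with $\|\xi_0-\xi\|_r=\mathsf d_r(P_0,P)$. Put $D=|\xi_0-\xi|+|\xi-\tilde\xi|$ and $\rho=D^*$. Then $\|D\|_r\le\delta$ and $\xi,\tilde\xi\in B(\xi_0,D)$. The function

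$$\psi(u)=\rho(u)^k\min\{1,\rho(u)/u\}^\alpha$$

is nonincreasing. We claim that

$$\Phi(u)\le4K\|w\|^\alpha\int_0^u\psi.\tag{11}$$

Let $\Pr(A)=u<1$ and $u_j=2^{-j}u$. Up to a null set, $A$ is covered by

$$A_0=A\cap\{D\le\rho(u)\},\qquad A_j=\{\rho(u_{j-1})<D\le\rho(u_j)\}\quad(j\ge1),$$

and $\Pr(A_j)\le2u_j$. The measure $\Pr(A_j,\ \xi_0\in\cdot)$ has a density dominated by $w$. Apply (4) and Lemma 4 with $s=\rho(u_j)$; if $s=0$, the remainder vanishes on $A_j$. As $\|w\|\ge1$, we obtain

$$\mathbb E\big[|R_F(\xi,\tilde\xi)|1_{A_j}\big]\le2K\|w\|^\alpha\min\{s^ku_j,\ s^\beta u_j^{1-\alpha}\}=2K\|w\|^\alpha u_j\psi(u_j).$$

Since $u_j\psi(u_j)\le2\int_{u_{j+1}}^{u_j}\psi$, summation proves (11). The case $u=1$ follows by monotone convergence.

By (11), Fubini's theorem and Hölder's inequality, the last term in (10) is at most $16K\|w\|^\alpha S_q\|\psi\|_p$. To estimate this norm, define $\eta\in(0,1]$ by $\eta^{1+1/r}=\delta$. Hölder's inequality gives

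$$\int_0^\eta\psi^p\le\int_0^\eta\rho^{kp}\le\delta^{kp}\eta^{1-kp/r}=\delta^{\vartheta p}.$$

Put $\tau=\alpha p+\beta p/r$, so that $\tau-1=p(1+1/r)(\beta-\vartheta)$. From $\rho(u)\le\delta u^{-1/r}$ we get, for $\beta\ne\vartheta$,

$$\int_\eta^1\psi^p\le\delta^{\beta p}\int_\eta^1u^{-\tau}\mathrm du\le\frac{\delta^{p\min\{\beta,\vartheta\}}}{|\tau-1|}.$$

If $\beta=\vartheta$, then $\alpha p+\beta p/r=1$, and Hölder's inequality gives

$$\int_\eta^1\psi^p\le\int_\eta^1\rho^{\beta p}u^{-\alpha p}\mathrm du\le\delta^{\beta p}\big(\log(1/\eta)\big)^{\alpha p}.$$

Finally, the logarithm has to be removed when $\beta=\vartheta=k+1$. In that case $p=\alpha=1$ and $r=\infty$. Lemma 4 with $s=\delta$ gives $\Phi\le K\|w\|\delta^\beta$, and (10) completes the proof. □

*Remark 8.* Under (K), an exponent above one needs control of both $b$ and $\mathsf d_r(P,P_0)$. Translating $P$ changes the expectation of a linear cost at first order. For $P$ uniform on $\{-s,s\}$, $\tilde P$ concentrated at $0$ and $Q(\xi)=-|\xi|$, the bias vanishes but the expectation changes by $s=\mathsf d_r(P,\tilde P)$.

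## 3 Implications for scenario reduction

Let $\tilde\xi$ be a point nearest to $\xi$ among finitely many centers, and let $\tilde P$ be its law. This coupling is optimal for every order $r$ (cf. [13, Lemma 9]). The tessellation is *centroidal* if each center is the conditional mean of its cell, as at a fixed point of Lloyd's algorithm. Then $b=0$, and Theorem 6 has the following consequence.

**Corollary 9.** *Assume (K) and $r>p$, and let $P$ have a density dominated by $w$, with $\|w\|<\infty$. Every centroidal Voronoi tessellation with $\delta=\mathsf d_r(P,\tilde P)\le1$ satisfies*

$$\mathcal E(P,\tilde P)\le C\,m(L+H)\|w\|^\alpha S_q\,\delta^{\theta}\Lambda,\qquad\theta=\min\Big\{\beta,\frac{1+1/p}{1+1/r}\Big\}>1.$$

For $p=1$, $r=2$ and $\beta>4/3$, the exponent is $4/3$. An optimal quadratic quantizer does better, because it cannot concentrate much distortion near a kink.

**Theorem 10 (Optimal clustering).** *Let Assumption 2 hold with $p=1$, so that $S_\infty<\infty$. Let $P$ have a density bounded by $C_0(1+|x|)^{-\gamma}$, where $\gamma>m+2$. Let $P_n$ minimize $\mathsf d_2(P,\cdot)$ among the probability measures with at most $n$ atoms. Then*

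$$\mathcal E(P,P_n)\le C(L+H)S_\infty\,n^{-\beta/m}\le C'(L+H)S_\infty\,\mathsf d_2(P,P_n)^\beta,$$

*where $C$ and $C'$ depend only on $m$, $\gamma$ and $C_0$.*

This includes nondegenerate normal and log-normal distributions. The proof deletes and inserts a center, a device taken from Graf et al. [8].

*Proof.* Optimal quantizers exist, have exactly $n$ atoms and come from centroidal Voronoi tessellations (Graf and Luschgy [7, Theorems 4.1 and 4.12]). Write $h=n^{-1/m}$ and $V_n=\mathsf d_2(P,P_n)^2$. We first show that

$$V_n-V_{n+1}\le Ch^{m+2}.\tag{12}$$

Let $a_0,\dots,a_n$ be the atoms of $P_{n+1}$, with $a_0$ nearest to the origin. Let $\pi_i$ be their weights, $\ell_i$ their nearest-neighbor distances, and $t_i=1+|a_i|$. Fix $\lambda\in(2,\gamma-m)$. By Jensen's inequality,

$$\sum_i\pi_it_i^\lambda\le\mathbb E(1+|\xi|)^\lambda\le C.$$

The balls $B(a_i,\ell_i/2)$ have disjoint interiors. For $i\ge1$ we have $\ell_i\le2|a_i|$, so $1+|x|\le2t_i$ on the $i$-th ball. Consequently,

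$$\sum_{i\ge1}\ell_i^mt_i^{-m\lambda/2}\le C\int(1+|x|)^{-m\lambda/2}\mathrm dx\le C.$$

For some $i\ge1$, both summands are at most $C/n$, and thus $\pi_i\ell_i^2\le Ch^{m+2}$. Since $a_i$ is a centroid, assigning its cell to the nearest other center raises the mean squared distance by $\pi_i\ell_i^2$. This proves (12).

Summing (12) and using $V_n\to0$ gives $V_n\le Ch^2$. Conversely, for a small constant $c_0>0$, any $n$ balls of radius $c_0h$ carry at most half the mass. Thus $V_n\ge c_0^2h^2/2$, which gives the second inequality of the theorem.

By (10), it now suffices to prove $\mathbb E|R_F(\xi,\tilde\xi)|\le CKh^\beta$ for all $F\in\mathcal F$. Let $D(x)$ be the distance from $x$ to the atoms of $P_n$. By Lemma 4, the set $\{D\le h\}$ contributes at most $CKh^\beta$. By (4), the set $\{D>1\}$ contributes at most $2LV_n\le CKh^\beta$.

The rest is covered by the sets $A_s=\{s/2<D\le s\}$ with $s=2^jh\le2$ and $j\ge1$. Inserting a center at any point $x$ lowers the squared distance on $A_s\cap B(x,s/4)$ by at least $3s^2/16$. From (12) and the bound on the density we conclude that

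$$f_s(x):=\frac{P\big(A_s\cap B(x,s/4)\big)}{\operatorname{vol}B(x,s/4)}\le w_s(x):=C\min\big\{(h/s)^{m+2},(1+|x|)^{-\gamma}\big\}.$$

Splitting the integral where the two terms agree, and using $|\nabla w_s|\le\gamma w_s$, gives

$$\|w_s\|\le C(h/s)^\kappa,\qquad\kappa=(m+2)(1-m/\gamma)>2.$$

If $\xi\in A_s$ and $x\in B(\xi,s/4)$, then $\xi,\tilde\xi\in B(x,2s)$. Averaging over $x$ and applying Lemma 4 yields

$$\mathbb E\big[|R_F(\xi,\tilde\xi)|1_{A_s}(\xi)\big]\le\int\Gamma_{2s}f_s\le K(2s)^\beta\|w_s\|\le CKh^\beta2^{-j(\kappa-2)}.$$

The sum over $j$ converges. □

## 4 Sharpness of the exponents

The following examples have no first-stage decision, so $\mathcal E=|v(P)-v(\tilde P)|$. The construction for (K) in (ii) adapts Carlier et al. [3, Example 1.4].

**Proposition 11.** *Let $0<\beta\le2$. Each statement below holds for programs satisfying Assumption 2, with $L$ and $H$ depending only on $\beta$.*

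(i) *Let $P$ have a bounded density. For every $\tilde P$ with at most $n$ atoms, some program has $\mathcal E\ge c_Pn^{-\beta/m}$ for every $\mathcal R$, where $c_P>0$.*

(ii) *Let $\mathcal R=\mathcal R_\sigma$ and $0<s\le1/3$. There are a program, a measure $P$ with density at most $1_{[-1,1]^m}$, and a measure $\tilde P$ such that*
$$\mathsf d_r(P,\tilde P)\le2s^{1+1/r},\qquad\mathcal E\ge\frac{s^k}4\int_{1-s}^1\sigma .$$
*Under (K), $\tilde P$ comes from a centroidal Voronoi tessellation.*

(iii) *Let $p=1$ and $\beta=\vartheta<k+1$. For $\mathcal R=\mathbb E$ and $P=P_0$ uniform on $[0,1]$, there are a program and couplings with $b=0$ and $\delta\to0$ such that $\mathcal E\ge c_0\delta^\beta(\log(2/\delta))^\alpha$, where $c_0>0$.*

By (i), no scenario set chosen independently of the program improves the order in Theorem 10. Applied to regular grids in the unit cube, (i) also shows that the exponent in (9) cannot exceed $\beta$.

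In (ii), take $\mathcal R=\mathsf{AV@R}_{1-s}$, for which $S_q=s^{-1/p}$. Then $\mathcal E\ge S_q\,\mathsf d_r^{\vartheta}/16$, so the exponent cannot exceed $\vartheta$ either.

*Proof.* (i) Let $Z$ be the support of $\tilde P$ and $c(\xi,z)=\min\{1,|\xi-z|^\beta\}$. Then $v(\tilde P)=0$ and $v(P)\ge\mathbb E\min\{1,\operatorname{dist}(\xi,Z)^\beta\}$. Balls around $Z$ whose radius is a small multiple of $n^{-1/m}$ carry at most half the mass.

(ii) For (J), let $c=z$ and $Z(\xi)=\{z\in\{0,1\}:(1-z)\xi_1\ge0\}$, so that $Q=1_{\{\xi_1<0\}}$. Let $P$ be uniform on $[0,1]^m$. Obtain $\tilde P$ by subtracting $s$ from $\xi_1$ whenever $\xi_1<s$. Then $\mathsf d_r\le s^{1+1/r}$ and $\mathcal E=\int_{1-s}^1\sigma$.

For (K), let $c=z\xi_1$ and $Z=\{-1,1\}$, so that $Q=-|\xi_1|$. Let $P$ be uniform on $U\times[0,1]^{m-1}$, where

$$U=\{s/2\le|t|\le s\}\cup\{2s\le|t|\le(1+3s)/2\}$$

has length one. In the first coordinate, use the center $0$ and the midpoints of a partition of the two outer intervals into pieces of equal length $\eta\le s$. In the other coordinates, use uniform midpoint grids of mesh at most $\eta$.

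The Voronoi boundaries next to $0$ lie at $\pm(s+\eta/4)$, in the gaps of $U$. The product tessellation is therefore centroidal, and $\mathsf d_r\le s^{1+1/r}+\sqrt m\,\eta$.

For $u<s$ we have $\tilde X^*(u)=0$ and $X^*(u)\le-s/2$. For $u>s$ these quantiles differ by at most $\eta/2$. Thus $\mathcal E\ge\frac s2\int_{1-s}^1\sigma-\eta/2$, and it suffices to take $\eta$ small.

(iii) Here $0<\alpha<1$, $r<\infty$ and $\beta/r=(k+1)/(r+1)=1-\alpha$. With $\{\cdot\}$ the fractional part, let

$$W(x)=\sum_{j\ge1}2^{-j\alpha}\{2^jx\}.$$

This function is bounded, and for $t\ge0$,

$$W(x+t)-W(x)\le\sum_j2^{-j\alpha}\min\{1,2^jt\}\le Ht^\alpha$$

with $H=H(\alpha)$. For $k=0$, take $Q(\xi)=\inf_{z\le\xi}\big(W(z)+H|\xi-z|^\alpha\big)=W(\xi)$. For $k=1$, take $c=Q(\xi)=\int_0^\xi W$, which satisfies (3) with $g=W$.

Let $J$ be large, $\varepsilon=4^{-J}$, and $s_j=\varepsilon2^{-j/(r+1)}$ for $1\le j\le J$. The intervals of radius $s_j$ around the points $a=i2^{-j}\in(0,1)$, $i$ odd, are pairwise disjoint. At $a$, the function $W$ jumps down by at least $2^{-j\alpha}$. Hence

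$$W(a-t)-W(a+t')\ge2^{-j\alpha}-2Hs_j^\alpha\ge2^{-j\alpha-1}\qquad(0<t\le s_j,\ 0\le t'\le s_j).$$

Move the left half of each interval to $a$ if $k=0$, and the whole interval if $k=1$. Then $b=0$. Each interval changes the expectation by at least $2^{-j\alpha-2}s_j^{k+1}$, and all changes have the same sign. There are $2^{j-1}$ intervals of level $j$, so

$$\mathcal E\ge\tfrac18J\varepsilon^{k+1},\qquad\delta^r\asymp\sum_j2^js_j^{r+1}=J\varepsilon^{r+1}.$$

The claim follows from $\delta^\beta\asymp J^{1-\alpha}\varepsilon^{k+1}$ and $\log(2/\delta)\asymp J$. □

## 5 Case study: load flow equations

The power balance equations in [13, Section 4] are random equality constraints, so neither (2) nor (J) applies to them directly. In rectangular coordinates they are polynomial. Suppose there are finitely many switching decisions, generation is bounded, and the recourse cost is capped at a fixed penalty, which infeasible loads also incur. Then $Q$ is bounded, and it is semialgebraic by the Tarski–Seidenberg theorem. It may be discontinuous.

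**Proposition 12.** *Let $Y$ be semialgebraic, and let $Q$ be semialgebraic on $Y\times\mathbb R^m$ with $|Q|\le L$. Without Assumption 2, Theorems 6 and 10 hold with $k=0$, $\beta=1$ and $b=0$, and with $L+H$ replaced by a constant depending on $Q$ and $m$.*

*Proof.* Take $\mathcal F=\{Q(y,\cdot):y\in Y\}$. Inequality (4) and Lemma 5 are immediate, so only Lemma 4 needs a new proof. We use two known facts.

(a) The $s$-neighborhood of the zero set of a nonzero polynomial of degree at most $d$ meets every ball of radius $R$ in volume at most $C(m,d)\,sR^{m-1}$. This is due to Wongkew [18] for $s\le R$, and is trivial for $s>R$.

(b) If an absolutely continuous measure satisfies $\mu(B(x,R))\le MR^{m-1}$ for all balls, then $\int w\,\mathrm d\mu\le C(m)M\|w\|$ for all $w\ge0$ with $\|w\|<\infty$ (Meyers and Ziemer [10]).

The set $\{(y,t,x):Q(y,x)>t\}$ is defined by the signs of finitely many polynomials. Fix $y$ and $t$, and multiply those that do not vanish identically in $x$. The zero set of this product contains the boundary of $\{Q(y,\cdot)>t\}$, and its degree is bounded independently of $y$ and $t$.

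Let $U_t$ be the closed $s$-neighborhood of that boundary. By (a) and (b), $\int_{U_t}w\le Cs\|w\|$. If $x',x''\in B(x,s)$ and $Q(y,x')\le t<Q(y,x'')$, then $x\in U_t$. Thus $\Gamma_s=\int_{-L}^L1_{U_t}\,\mathrm dt$ has both required properties. □

For nondegenerate log-normal loads and the Average Value-at-Risk, the error is therefore $\mathcal O(\mathsf d_r^{r/(r+1)})$ for arbitrary approximations with $r<\infty$. It is $\mathcal O(n^{-1/m})$ for optimal quadratic clustering. No constraint qualification is involved.

## 6 Summary

Near a measure whose density is dominated by an integrable function of bounded variation, the stability bound (2) extends in two directions. Under (K), centroidal clustering has superlinear error for $r>p$, although the recourse function and the risk functional are nonsmooth. Under (J), random constraints and discontinuous recourse are admissible.

In both cases the optimal exponent is $\min\{\beta,(k+1/p)/(1+1/r)\}$. The logarithm in the borderline case is necessary for $p=1$. We have not determined whether it is necessary for $p>1$.

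## References

[1] R. Avikainen. On irregular functionals of SDEs and the Euler scheme. *Finance and Stochastics*, 13:381–401, 2009.

[2] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.

[3] G. Carlier, A. Delalande, and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.

[4] M. Claus, V. Krätschmer, and R. Schultz. Weak continuity of risk functionals with applications to stochastic programming. arXiv:1611.08434.

[5] O. G. Ernst, A. Pichler, and B. Sprungk. Wasserstein sensitivity of risk and uncertainty propagation. arXiv:2003.03129.

[6] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 273, 2017.

[7] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Lecture Notes in Mathematics 1730. Springer, 2000.

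[8] S. Graf, H. Luschgy, and G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Annals of Probability*, 40, 2012.

[9] V. Lemaire, T. Montes, and G. Pagès. New weak error bounds and expansions for optimal quantization. arXiv:1903.10330.

[10] N. G. Meyers and W. P. Ziemer. Integral inequalities of Poincaré and Wirtinger type for BV functions. *American Journal of Mathematics*, 99:1345–1360, 1977.

[11] G. Pagès. A space quantization method for numerical integration. *Journal of Computational and Applied Mathematics*, 89:1–38, 1998.

[12] N. Peyrousset and B. Tran. Stability of two-stage stochastic programs under problem-dependent costs. arXiv:2603.08087.

[13] A. Pichler and A. Tomasgard. Nonlinear stochastic programming — with a case study in continuous switching. 2016.

[14] W. Römisch and S. Vigerske. Quantitative stability of fully random mixed-integer two-stage stochastic programs. *Optimization Letters*, 2:377–388, 2008.

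[15] R. Schultz. Rates of convergence in stochastic programs with complete integer recourse. *SIAM Journal on Optimization*, 6:1138–1152, 1996.

[16] D. Taguchi, A. Tanaka, and T. Yuasa. $L^q$-error estimates for approximation of irregular functionals of random vectors. arXiv:2005.03219.

[17] E. R. van Beesten, W. Romeijnders, and D. P. Morton. Pragmatic distributionally robust optimization for simple integer recourse models. arXiv:2206.13250.

[18] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159:177–184, 1993.

## A Appendix

The one-sided conditions that define $\mathcal F$ survive minimization. For semiconcavity this is well known (cf. [2]).

**Lemma 13.** *If an $L$-Lipschitz function satisfies (3), then $|g|\le L$. Under (J), $Q(y,\cdot)\in\mathcal F$. Under (K), $Q(y,\cdot)=F_1-F_2$ with $F_i\in\mathcal F$ and $|g_1-g_2|\le L$.*

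*Proof.* For the first claim, insert $e=-tg(x)$ in (3), divide by $t$ and let $t\downarrow0$.

Under (J), for $e\ge0$,

$$Q(y,x+e)\le\inf_{z\in Z(y,x)}c(y,x+e,z)\le Q(y,x)+H|e|^\beta.$$

Under (K), put $F_1=\inf_{z\in Z(y)}c_1(y,\cdot,z)$ and $F_2=c_2(y,\cdot)$. The function $F_i$ is $L_i$-Lipschitz. Fix $x$, and let $z_n$ be a minimizing sequence with vectors $g^{(n)}$ from (3). Then

$$F_1(x+e)\le c_1(y,x,z_n)+\langle g^{(n)},e\rangle+H|e|^\beta\qquad(e\in\mathbb R^m).$$

The $g^{(n)}$ are bounded, and passing to a convergent subsequence gives (3) for $F_1$.

For each $F_i$, the admissible vectors form a set-valued map with closed graph and nonempty values in $B(0,L_i)$. It has a Borel selection $g_i$ by the Kuratowski–Ryll-Nardzewski theorem, and $|g_1-g_2|\le L_1+L_2\le L$. □
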